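\documentclass[reqno,centertags,12pt]{amsart}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}

\begin{document}
\title[Rank two perturbations of $\beta$-ensembles]{Rank two multiplicative non-Hermitian perturbations of $\beta$-ensembles}
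\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the joint law of the eigenvalues of $H$ and of $(I+i\Gamma)H$, where $H$ is an $n\times n$ matrix, $n\ge3$, from a $\beta$-ensemble with an arbitrary weight, and $\Gamma\ge0$ is an independent matrix of rank two whose nonzero eigenvalues have a density. The result holds for $\beta=1$ and for every real $\beta\ge2$. For $\beta\ge2$ the matrix $H$ comes from a two-channel extension of the Dumitriu--Edelman models, which we construct. The formula remains a probability density for $1<\beta<2$.
\end{abstract}
\maketitle

\section{Introduction}

Consider an $n\times n$ Hermitian random matrix $H$ and a matrix $\Gamma\ge0$ of small rank. The additive perturbation $H+i\Gamma$ describes an open quantum system with $\operatorname{rank}\Gamma$ channels, see~\cite{FS}. For one channel its joint eigenvalue density was found in~\cite{Ull,SZ,SS} for the classical Gaussian ensembles, and by Kozhan~\cite{Koz} for the Gaussian and Laguerre $\beta$-ensembles with any $\beta>0$. Fyodorov and Khoruzhenko~\cite{FK} treated any number of channels for the GUE. Recently Xiao, Chen and Ryu~\cite{XCR} obtained the densities of the Gaussian complex symmetric and complex self-dual ensembles, in which the anti-Hermitian part has full rank.

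The multiplicative perturbations
\begin{equation}\label{mult}
(I_n+i\Gamma)H
\end{equation}
were introduced by O'Rourke and Wood~\cite{OW}. Alpan and Kozhan~\cite{AK} computed their joint eigenvalue density for $\operatorname{rank}\Gamma=1$ and all $\beta>0$, with the Gaussian and Laguerre weights. They left the case $\operatorname{rank}\Gamma\ge2$ open. For a non-classical $\beta$ even the model is missing there: the tridiagonal matrices of Dumitriu and Edelman~\cite{DE} replace only one row of a Haar distributed eigenvector matrix, while a perturbation of rank two sees two rows. The block Jacobi ensembles of Rider and Valk\'o~\cite{RV} have several channels, but they deform the $\beta=1,2$ ensembles in another direction and produce new interactions between eigenvalues. The general $\beta$ sums and products of Gorin and Marcus~\cite{GM} concern real spectra and are defined through moments.

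In this paper we solve the rank two problem for $\beta=1$ and all real $\beta\ge2$, with an arbitrary weight, when $n\ge3$ and the two nonzero eigenvalues of $\Gamma$ have a density. For $\beta\ge2$ we construct a Hermitian random matrix $H$, not depending on $\Gamma$, whose eigenvalues form a $\beta$-ensemble. Its rank one perturbations along $e_1$ or $e_2$ have the laws found in~\cite{AK}, and for $\beta=2,4$ its rank two perturbations have the same spectra in law as those of the classical ensembles. Theorem~\ref{main} gives the joint density of the eigenvalues of $H$ and of~\eqref{mult}. For the Laguerre weight and a family of laws of $\Gamma$, Theorem~\ref{lag} integrates out the eigenvalues of $H$ and leaves one integral of Dotsenko--Fateev type~\cite{DF}. The classical ensembles are discussed in Section~\ref{classical}.

The construction follows the principle behind~\cite{DE} and Edelman's ``ghosts and shadows''~\cite{Ed}: a sum of $\beta$ squares can make sense when $\beta$ is not an integer. With two channels the squares are squares of polynomials. For integer $\beta$ this amounts to treating the corner $2\times2$ block as an element of a spin factor, see~\cite{FaK,Gun}. For the remaining values we use a Riesz kernel, in the sense of~\cite{ScS,KMS}, of the Hankel determinant. The facts that we need about it are proved in Section~\ref{kernelproof}.

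For $1<\beta<2$ we show that our formula is a probability law with the correct marginals, but we do not realize it with independent $H$ and $\Gamma$. We do not treat $\beta<1$ or $\operatorname{rank}\Gamma\ge3$.

\section{Gaussian and general $\beta$-ensembles}

Throughout, $n\ge3$, $k=\beta/2$, and $\Delta(x)=\prod_{j<\ell}(x_\ell-x_j)$. Let $\cP_N$ be the space of real polynomials of degree at most $N$, and let $\cK_N\subset\cP_{2N}$ be the open cone of polynomials of degree exactly $2N$ that are positive on $\bbR$. We write $P_{[j]}$ for the coefficient of $x^j$ in $P$, and $dP$ for Lebesgue measure in the coefficients. If $P$ is monic, the leading coefficient is omitted from $dP$, and the first two are omitted from $d'P$. We write $f\prec g$ if $\deg g=\deg f+1$ and the zeros of $f$ and $g$ are real and strictly interlace. If $g$ is monic with simple real zeros $x_j$, and $\tilde T$ is the quotient of $T$ by $g$, then
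\begin{equation}\label{vdm}
dg=|\Delta(x)|\,dx,\qquad dT=|\Delta(x)|^{-1}\,d\tilde T\prod_j dT(x_j).
\end{equation}

\subsection{Sums of squares}

For a linear functional $\Lambda$ on $\cP_{2N}$, let $D(\Lambda)$ be the determinant of its Hankel matrix $(\Lambda(x^{j+\ell}))_{j,\ell=0}^N$. For $s>1$ and $\zeta_j\in\bbC_+$ labelled so that $\Re\zeta_1<\dots<\Re\zeta_N$, put
\begin{equation}\label{Idef}
\cI_s(\zeta)=\int_{\bar\zeta_1}^{\zeta_1}\!\!\cdots\!\int_{\bar\zeta_N}^{\zeta_N}\prod_{j<\ell}(\xi_\ell-\xi_j)^{4-2s}\prod_{j,\ell=1}^N\big((\xi_j-\zeta_\ell)(\xi_j-\bar\zeta_\ell)\big)^{s-2}\prod_{j=1}^N\frac{d\xi_j}{2\pi i}.
\end{equation}
The contours are vertical segments, and each power is the principal one.

\begin{lemma}\label{kernel}
Let $N\ge1$ and $s\ge1$. There is a locally integrable function $\rho_{s,N}\ge0$ on $\cP_{2N}$, vanishing outside $\cK_N$, such that
\begin{equation}\label{laplace}
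\int e^{-\Lambda(R)}\rho_{s,N}(R)\,dR=D(\Lambda)^{-s}
\end{equation}
whenever the Hankel matrix of $\Lambda$ is positive definite. For $R=c\prod_{j=1}^N(x-\zeta_j)(x-\bar\zeta_j)$, with $c>0$ and $\zeta$ as above,
\begin{align}
\rho_{s,N}(R)&=\frac{c^{\,s(N+1)-2N-1}}{\Gamma(s)\Gamma(s-1)^N}\,\cI_s(\zeta),\qquad s>1,\label{rhos}\\
\rho_{1,N}(R)&=\frac{\sum_{\eta}|\Delta(\eta)|^2}{(2\pi c)^N\,|\Delta(\zeta_1,\bar\zeta_1,\dots,\zeta_N,\bar\zeta_N)|},\label{rho1}
\end{align}
where the sum is over the $2^N$ choices $\eta_j\in\{\zeta_j,\bar\zeta_j\}$.
\end{lemma}

The proof is given in Section~\ref{kernelproof}. Comparing Laplace transforms gives three further properties.
\begin{itemize}
\item[(K1)] If $2s$ is an integer, then $\rho_{s,N}\,dR$ is the image of $\pi^{-s(N+1)}dP_1\cdots dP_{2s}$ on $(\cP_N)^{2s}$ under $R=\sum P_j^2$.
\item[(K2)] For distinct real $\nu_0,\dots,\nu_N$, the image of $\rho_{s,N}\,dR$ under $y_j=R(\nu_j)$ is $|\Delta(\nu)|^{-2s}\prod_j y_j^{s-1}dy_j/\Gamma(s)$ on $(0,\infty)^{N+1}$.
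\item[(K3)] The image of $|P(0)|^{2s}\rho_{s,N}(T)\,dP\,dT$ on $\cP_{N+1}\times\cP_{2N}$ under $R=P^2+x^2T$ is $\pi^{(N+1)/2}\Gamma(s+\frac12)\rho_{s+1/2,N+1}(R)\,dR$. The same holds with $P_{[N+1]}$ in place of $P(0)$ and $R=P^2+T$.
\end{itemize}
For (K3), let $M$ be the Hankel matrix of $\Lambda$ and let $M'$ be $M$ without its first row and column. The integral over $T$ gives $(\det M')^{-s}$. The Gaussian integral over $P$ gives $\pi^{(N+1)/2}\Gamma(s+\frac12)(\det M')^{s}(\det M)^{-s-1/2}$. The second version follows by reversing the order of the coefficients.

\subsection{The two-channel $\beta$-ensemble}

A \emph{weight} is a function $w\ge0$ on $\{\lambda_1<\dots<\lambda_n\}$ with $\int w(\lambda)\Delta(\lambda)^\beta d\lambda=1$. The Gaussian weight is a multiple of $e^{-\sum\lambda_j^2/2}$.

Take $\mu_1<\dots<\mu_{n-2}$, $h_1,h_2\in\bbR$, $a_1,\dots,a_{n-2}>0$ and $S\in\cK_{n-2}$. Let $r=\prod(x-\mu_j)$. Write $S=|G|^2$ on $\bbR$, where the polynomial $G$ has its zeros in $\bbC_+$ and a positive leading coefficient, and expand $G/r=c_0+\sum c_j/(x-\mu_j)$. Define
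\begin{equation}\label{Hdef}
H=\begin{pmatrix}h_1&c_0&u^*\\ c_0&h_2&v^*\\ u&v&\diag(\mu)\end{pmatrix},\qquad u_j=\sqrt{a_j},\quad v_j=\frac{c_j}{\sqrt{a_j}},
\end{equation}
and let $\lambda$ be its ordered eigenvalues. For $\beta\ge2$ we say that $H$ belongs to $\mathrm{E}_{\beta,n}(w)$ if the parameters are distributed according to
\begin{equation}\label{Hlaw}
\kappa_{\beta,n}\,w(\lambda)\,\rho_{k,n-2}(S)\,d\mu\,dh_1dh_2\prod_{j=1}^{n-2}\frac{da_j}{a_j}\,dS,
\qquad \kappa_{\beta,n}=\frac{\Gamma(nk)\Gamma((n-1)k)}{\Gamma(k)^n}.
\end{equation}
Lemma~\ref{marg} shows that this is a probability measure and that it extends the models of~\cite{DE}. For $\beta=1$ we let $\mathrm{E}_{1,n}(w)$ be the ensemble of real symmetric matrices with density proportional to $w(\lambda)$.

For the Gaussian weight the definition is particularly simple, because
\[
\tfrac12\tr H^2=\tfrac12\Big(h_1^2+h_2^2+\sum\mu_j^2\Big)+\sum a_j+S_{[2n-4]}+\sum\frac{S(\mu_j)}{a_jr'(\mu_j)^2}.
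\]
By~\eqref{laplace}, $\mu$ is then a Gaussian $\beta$-ensemble of size $n-2$, $h_1,h_2\sim N(0,1)$, $2a_j\sim\chi^2_\beta$, and all of these are independent. Given them, the law of $S$ is the $\beta$-th convolution power of the law of
\[
r(x)^2\Big(g_0+\sum_j \frac{\sqrt{a_j}\,g_j}{x-\mu_j}\Big)^2,\qquad g_j\ \text{independent } N(0,\tfrac12).
\]

\subsection{Multiplicative perturbation of $\mathrm{E}_{\beta,n}(w)$}

Given $\lambda_1<\dots<\lambda_n$ and $z\in\bbC^n$, define real polynomials $p,A,B,R$ by
\begin{equation}\label{pER}
p=\prod_{j=1}^n(x-\lambda_j),\qquad E=\prod_{j=1}^n(x-z_j)=A+iB,\qquad R=B^2+4p(A-p).
\end{equation}
Let $\cX$ be the set of pairs $(\lambda,z)$ such that $p(0)\ne0$ and
\begin{equation}\label{Xdef}
\sum\lambda_j=\sum\Re z_j,\qquad R\in\cK_{n-1},\qquad t_j:=-\frac{B(\lambda_j)}{\lambda_jp'(\lambda_j)}>0\quad(1\le j\le n).
\end{equation}
We use $\lambda_1,\dots,\lambda_{n-1},z$ as coordinates on $\cX$. By Lemma~\ref{config}, at every point of $\cX$ there are unique $l_1>l_2>0$ with
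\begin{equation}\label{ldef}
(1+il_1)(1+il_2)=\prod_{j=1}^n\frac{z_j}{\lambda_j}.
\end{equation}
Put $J(l)=(l_1-l_2)^\beta(l_1l_2)^{k(n-1)-1}$. Our main result is the following; it is proved in Section~\ref{mainproof}.

\begin{theorem}\label{main}
Let $n\ge3$, let $w$ be a weight, and let $F$ be a probability density on $\{l_1>l_2>0\}$.

\textup{(a)} Let $\beta=1$ or $\beta\ge2$. Let $H$ belong to $\mathrm{E}_{\beta,n}(w)$, and let $\Gamma=\diag(l_1,l_2,0,\dots,0)$, where $l=(l_1,l_2)$ is independent of $H$ and has density $F$. Then the eigenvalues $\lambda$ of $H$ and the randomly ordered eigenvalues $z$ of $(I_n+i\Gamma)H$ are distributed on $\cX$ according to
\begin{equation}\label{density}
C_{\beta,n}\,\frac{w(\lambda)\Delta(\lambda)}{|\lambda_1\cdots\lambda_n|^\beta}\,\frac{F(l)}{J(l)}\,\rho_{\frac{\beta+1}2,n-1}(R)\,|\Delta(z)|^2\,d\lambda_1\cdots d\lambda_{n-1}\,d^2z_1\cdots d^2z_n,
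\end{equation}
where $R$ and $l$ are given by~\eqref{pER} and~\eqref{ldef}, $\rho$ is given by~\eqref{rhos}--\eqref{rho1}, and
\[
C_{\beta,n}=\frac{(2^{3-\beta}\sqrt\pi)^{n-1}}{n!}\,\Gamma(k+\tfrac12)\,\kappa_{\beta,n}.
\]

\textup{(b)} For every $\beta\ge1$, \eqref{density} is a probability measure on $\cX$. Under it, $\lambda$ and $l$ are independent, with densities $w\Delta^\beta$ and $F$.
\end{theorem}

\begin{remarks}
1. The density of $z$ alone is the integral of~\eqref{density} over $\lambda_1,\dots,\lambda_{n-1}$. This integration does not occur in~\cite[Thm 2.1]{AK}, because in rank one $p=A$. Since $w$ and $F$ are arbitrary, conditioning also gives the law of $z$ for almost every fixed $\lambda$ and $l$.

2. Let $\zeta_j$ be the zeros of $R$ in $\bbC_+$. For $\beta=1$ the kernel in~\eqref{density} is the algebraic function~\eqref{rho1}. For $\beta=2$ it is a determinant of periods of the curve $y^2=R(x)$. For $\beta=3$ we have $\cI_2(\zeta)=\prod_j(\Im\zeta_j/\pi)$.

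3. For $1<\beta<2$, Lemma~\ref{config} realizes~\eqref{density} by real symmetric matrices $H$ and $\Gamma$. Only their spectra are claimed to be independent.

4. There is an obstruction to extending the ensemble below $\beta=1$. For $n=3$ and the Gaussian weight, the description above gives $\mathbb E\,(S_{[0]}S_{[2]}-\frac14S_{[1]}^2)=\beta^2(\beta-1)/8$. This is negative for $\beta<1$, whereas the quantity being averaged is nonnegative whenever $S\ge0$.
\end{remarks}

\subsection{Eigenvalue configurations}

Let $q_1$, $q_2$ and $r$ be the characteristic polynomials of $H$ with the first, the second, and the first two rows and columns removed. Let $\cH$ be the set of quadruples $(p,q_1,q_2,r)$ of real monic polynomials of degrees $n,n-1,n-1,n-2$ such that $q_1q_2-pr\in\cK_{n-2}$ and $r\prec q_1$.

\begin{lemma}\label{quad}
\textup{(a)} In the definition of $\cH$, the condition $r\prec q_1$ may be replaced by any one of $r\prec q_2$, $q_1\prec p$, $q_2\prec p$. The map $(\mu,h,a,S)\mapsto(p,q_1,q_2,r)$ given by~\eqref{Hdef} is a bijection onto $\cH$, and $S=q_1q_2-pr$.

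\textup{(b)} Let $E$ be the characteristic polynomial of $(I_n+i\Gamma)H$, with $H$ as in~\eqref{Hdef}. Put
\begin{equation}\label{UPT}
U_j=l_j(p-xq_j),\qquad P=U_1-U_2,\qquad T=4l_1l_2S.
\end{equation}
Then $B=U_1+U_2$ and $R=P^2+x^2T$. If $p(0)\ne0$ and $l_1>l_2>0$, then $(\lambda,z)\in\cX$ and~\eqref{ldef} holds.
\end{lemma}

\begin{proof}
(a) At real zeros of $q_1$ or $q_2$ we have $pr<0$, and at real zeros of $r$ we have $q_1q_2>0$. So the sign alternation that expresses one of the four interlacing conditions implies the others.

The Schur complement of $x-\diag(\mu)$ in $x-H$ has diagonal entries $q_1/r$, $q_2/r$, the $(1,2)$ entry $-G/r$, and determinant $p/r$. Hence $S=q_1q_2-pr$, and
\[
\frac{q_1}r=x-h_1-\sum_j\frac{a_j}{x-\mu_j}.
\]
Thus $(\mu,h_1,a)$ parametrizes the pairs $r\prec q_1$. Given these, $q_2$ is determined by $h_2$ and the values $q_2(\mu_j)=S(\mu_j)/q_1(\mu_j)$. Finally $p=(q_1q_2-S)/r$.

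(b) For $j=1,2$, row $j$ of $x-(I_n+i\Gamma)H$ equals $(1+il_j)$ times row $j$ of $x-H$, minus $il_jxe_j^*$. Expanding in these two rows gives
\begin{equation}\label{charpoly}
E=p+i(U_1+U_2)-l_1l_2\,(p-xq_1-xq_2+x^2r).
\end{equation}
The last bracket, multiplied by $p$, equals $(p-xq_1)(p-xq_2)-x^2S$. Therefore $\deg(A-p)\le n-2$ and $4p(A-p)=x^2T-4U_1U_2$, which gives $R=P^2+x^2T$. Since $P(0)=(l_1-l_2)p(0)\ne0$, we have $R\in\cK_{n-1}$. Also $t_j=(l_1q_1+l_2q_2)(\lambda_j)/p'(\lambda_j)>0$ by interlacing. Setting $x=0$ in~\eqref{charpoly} gives~\eqref{ldef}.
\end{proof}

\begin{lemma}\label{config}
Fix $\lambda_1<\dots<\lambda_n$ with $p(0)\neq0$.

\textup{(a)} The map $E\mapsto R$ is a bijection from $\{E:(\lambda,z)\in\cX\}$ onto $\cK_{n-1}$.

\textup{(b)} Each such $E$ is the characteristic polynomial of $(I_n+i\Gamma)\diag(\lambda)$ for a real symmetric $\Gamma\ge0$ of rank two. Its nonzero eigenvalues $l_1>l_2$ satisfy~\eqref{ldef} and
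\begin{equation}\label{lR}
l_1+l_2=\sum t_j,\qquad (l_1-l_2)^2=\frac{R(0)}{p(0)^2}.
\end{equation}

\textup{(c)} We have $z_j=\pm|z_j|e^{i\theta_j}$ with $0<\theta_j\le\arctan l_1$ and $\sum\theta_j=\arctan l_1+\arctan l_2$. The number of plus signs is the number of positive $\lambda_j$.
\end{lemma}

\begin{proof}
(a) We have $B(\lambda_j)^2=R(\lambda_j)$, and the sign of $B(\lambda_j)$ is prescribed by~\eqref{Xdef}. This determines $B\in\cP_{n-1}$, and then $A=p+(R-B^2)/(4p)$. These formulas define an inverse on all of $\cK_{n-1}$.

(b) Let $V$ be a real $n\times2$ matrix with rows $V_j$, and put $v_j=V_{j1}+iV_{j2}$. For $\Gamma=VV^T$ the characteristic polynomial is $p\det(I_2-iK)$, where $K=\sum\lambda_jV_j^TV_j/(x-\lambda_j)$. Thus $B=-p\tr K$ and $A-p=-p\det K$. It follows that on $\bbR$
\begin{equation}\label{eigenbasis}
t_j=|v_j|^2,\qquad R=|Y|^2,\qquad Y=p\sum_j\frac{\lambda_jv_j^2}{x-\lambda_j}.
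\end{equation}
Given $R\in\cK_{n-1}$, factor $R=|Y|^2$ with the zeros of $Y$ in $\bbC_+$, and define $v_j$ by $Y(\lambda_j)=\lambda_jp'(\lambda_j)v_j^2$. By (a), this $V$ produces the given $E$. Since $K(0)=-V^TV$, we obtain~\eqref{ldef} and~\eqref{lR}, so $l_1\neq l_2$. If $V$ had rank one, then $Y$ would be a multiple of a real polynomial, which is false.

(c) A real $z_j$ would give $R(z_j)=-4p(z_j)^2\le0$, so no $z_j$ is real. Let $H=\diag(\lambda)$ and let $y$ be an eigenvector for $z_j$. Then $y^*Hy=z_j\,y^*(I_n+i\Gamma)^{-1}y$. The last factor is nonzero, with argument in $[-\arctan l_1,0]$. This gives the bound on $\theta_j$. Now replace $\Gamma$ by $\tau\Gamma$, $0\le\tau\le1$. The eigenvalues stay nonzero and in the same two closed sectors, so the signs are constant and $\sum\theta_j$ is continuous in $\tau$. By taking determinants, this sum equals $\arctan\tau l_1+\arctan\tau l_2$ modulo $\pi$. Both vanish at $\tau=0$.
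\end{proof}

\subsection{Jacobians}

On $\cH$ the four subleading coefficients satisfy one linear relation, with coefficients $\pm1$. Let $d\mathbf q=dp\,dq_1\,dq_2\,dr$ with any one of these four coefficients omitted.

\begin{lemma}\label{marg}
Let $\beta\ge2$. In the coordinates $(p,q_1,q_2,r)$, the measure~\eqref{Hlaw} is
\begin{equation}\label{qlaw}
\kappa_{\beta,n}\,w(\lambda)\,\rho_{k,n-2}(q_1q_2-pr)\,d\mathbf q\qquad\text{on }\cH.
\end{equation}
It is a probability measure, and $\lambda$ has density $w\Delta^\beta$. The spectral weights of $H$ at $e_1$ are independent of $\lambda$ and have the Dirichlet$(k,\dots,k)$ law. The same holds at $e_2$.
\end{lemma}

\begin{proof}
By~\eqref{vdm}, applied with $g=r$,
\[
dr=\Delta(\mu)\,d\mu,\qquad dq_\ell=\frac{dh_\ell\prod dq_\ell(\mu_j)}{\Delta(\mu)},\qquad dS=\frac{d'p\,\prod|q_1(\mu_j)|\,dq_2(\mu_j)}{\Delta(\mu)},
\]
where $r,q_1,h_2$ are fixed in the last identity. Since $q_1(\mu_j)=-a_jr'(\mu_j)$, we get $d\mathbf q=d\mu\,dh_1dh_2\prod(da_j/a_j)\,dS$. This is~\eqref{qlaw}.

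Fix $r\prec q_1\prec p$, and let $\nu_1<\dots<\nu_{n-1}$ be the zeros of $q_1$. As $q_2$ varies, $S$ runs over the elements of $\cP_{2n-4}$ with $S(\nu_j)=-p(\nu_j)r(\nu_j)$. By~\eqref{vdm} and (K2),
\[
\int\rho_{k,n-2}(S)\,d'q_2=\Gamma(k)^{1-n}\Delta(\nu)^{1-\beta}\prod_j|p(\nu_j)r(\nu_j)|^{k-1}.
\]
We now use the change of variables of Dixon and Anderson, see~\cite{And} and~\cite[Lemma 2.4]{AK}. If $g$ is monic with $d$ simple real zeros $x_j$, then the monic $f\prec g$ correspond to the points $\omega_j=f(x_j)/g'(x_j)$ of the simplex, and
\[
\prod_j|f(x_j)|^{k-1}df=|\Delta(x)|^{\beta-1}\prod_j\omega_j^{k-1}\,d\omega_1\cdots d\omega_{d-1}.
\]
Apply this to $r\prec q_1$ and integrate, and then apply it to $q_1\prec p$, using $\prod|p(\nu_j)|=\prod|q_1(\lambda_j)|$. The result is
\[
w(\lambda)\Delta(\lambda)^\beta d\lambda\cdot\frac{\Gamma(nk)}{\Gamma(k)^n}\prod_{j=1}^n\omega_j^{k-1}d\omega_1\cdots d\omega_{n-1},
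\]
where $\omega_j=q_1(\lambda_j)/p'(\lambda_j)$ are the spectral weights at $e_1$. Finally,~\eqref{qlaw} is symmetric in $q_1$ and $q_2$.
\end{proof}

In particular, for the Gaussian weight the tridiagonalization of $H$ from $e_1$ is the matrix of~\cite{DE}. So $l_2=0$ gives back the model of~\cite[Thm 2.1]{AK}.

\begin{lemma}\label{jac}
Fix $p$ with simple real zeros and $p(0)\ne0$.

\textup{(a)} The map $(q_1,q_2,r,l_1,l_2)\mapsto(P,T)$ of~\eqref{UPT} is a bijection from the set where $(p,q_1,q_2,r)\in\cH$ and $l_1,l_2>0$ onto $\cP_{n-1}\times\cK_{n-2}$. Moreover,
\[
dP\,dT=4\,(4l_1l_2)^{2n-4}\prod_j|B(\lambda_j)|\;dq_1\,dq_2\,d'r\,dl_1\,dl_2 .
\]

\textup{(b)} For the bijection of Lemma~\ref{config}(a), $dR=2^{3n-2}\prod_j|B(\lambda_j)|\,d'A\,dB$.
\end{lemma}

\begin{proof}
(a) Given $(P,T)$, the conditions $B(\lambda_j)^2=P(\lambda_j)^2+\lambda_j^2T(\lambda_j)$ and $t_j>0$ determine $B\in\cP_{n-1}$. Put $U_{1}=(B+P)/2$ and $U_2=(B-P)/2$. Since $|B|>|P|$ at each $\lambda_j$, the numbers $-U_\ell(\lambda_j)/(\lambda_jp'(\lambda_j))$ are positive. By Lagrange interpolation, their sum over $j$ is $l_\ell:=U_\ell(0)/p(0)$. Hence $l_\ell>0$, and $q_\ell=(p-U_\ell/l_\ell)/x$ is a monic polynomial with $q_\ell\prec p$. The polynomial $q_1q_2-T/(4l_1l_2)$ vanishes at every $\lambda_j$, so it equals $pr$ with $r$ monic of degree $n-2$. By Lemma~\ref{quad}(a), this defines the inverse map.

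We have $dU_\ell=l_\ell^{n-1}|p(0)|\,dl_\ell\,dq_\ell$ and $dB\,dP=2^ndU_1dU_2$. Now fix $P$ and pass from $(B,r)$ to $T$. The values $T(\lambda_j)=(B^2-P^2)(\lambda_j)/\lambda_j^2$ depend only on $B$. The quotient of $T$ by $p$ has $n-3$ coefficients, and it equals $-4l_1l_2r$ plus a function of $B$. By~\eqref{vdm},
\[
dT=(4l_1l_2)^{n-3}\,\frac{2^n\prod|B(\lambda_j)|}{p(0)^2}\,dB\,d'r .
\]
Multiplying these Jacobians gives the claim.

(b) Similarly $R(\lambda_j)=B(\lambda_j)^2$, and the quotient of $R$ by $p$ is $4(A-p)\in\cP_{n-2}$ plus a function of $B$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{mainproof}

The map from $z$ to the coefficients of $E$ is $n!$ to one, with Jacobian $|\Delta(z)|^2$. Also $A_{[n-1]}=-\sum\lambda_j$. So, by Lemma~\ref{jac}(b), in the coordinates $(\lambda,R)$ the measure~\eqref{density} becomes
\begin{equation}\label{lamR}
w(\lambda)\Delta(\lambda)^\beta d\lambda\cdot\frac{F(l)}{J(l)}\,\sigma_\lambda(dR),\qquad
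\sigma_\lambda(dR)=C'\,\frac{\Delta(\lambda)^{1-\beta}}{|p(0)|^\beta}\,\frac{\rho_{k+1/2,n-1}(R)\,dR}{\prod_j\sqrt{R(\lambda_j)}},
\end{equation}
where $C'=2^{-1-\beta(n-1)}\pi^{(n-1)/2}\Gamma(k+\frac12)\kappa_{\beta,n}$.

\smallskip
\emph{Part (a) for $\beta\ge2$.} Multiply~\eqref{qlaw} by $F(l)\,dl$. The kernel $\rho_{k,n-2}$ is homogeneous of degree $k(n-1)-(2n-3)$. Hence Lemma~\ref{jac}(a) shows that $(p,P,T)$ has the law
\[
\kappa_{\beta,n}\,w(\lambda)F(l)\,\frac{(4l_1l_2)^{1-k(n-1)}}{4\prod_j|B(\lambda_j)|}\,\rho_{k,n-2}(T)\,dp\,dP\,dT
\]
on the half-space $P(0)/p(0)>0$, which corresponds to $l_1>l_2$. Insert the factor
\[
1=\frac{|P(0)|^\beta}{(l_1-l_2)^\beta|p(0)|^\beta}.
\]
By Lemmas~\ref{quad} and~\ref{config}, everything except $|P(0)|^\beta\rho_{k,n-2}(T)$ is now a function of $p$ and $R=P^2+x^2T$. Apply (K3), with a factor $\frac12$ for the half-space, and use $dp=\Delta(\lambda)d\lambda$. This gives~\eqref{lamR}.

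\smallskip
\emph{Part (b).} It suffices to show that the image of $\sigma_\lambda$ under $R\mapsto l$ is $J(l)\,dl$. We compute a Laplace transform. Let $\tau,\theta>0$. We have $\prod\sqrt{R(\lambda_j)}=|p(0)|\Delta(\lambda)^2\prod t_j$ and
\[
\frac{e^{-\tau t_j}}{t_j}=\frac1{\sqrt\pi}\int_0^\infty y_j^{-3/2}e^{-t_j^2/y_j-\tau^2y_j/4}\,dy_j .
\]
The expression $\Lambda(R)=\sum t_j^2/y_j+\theta R(0)/p(0)^2$ is linear in $R$. For $Q\in\cP_{n-1}$, in the coordinates $g_j=Q(\lambda_j)/(\lambda_jp'(\lambda_j))$, it gives $\Lambda(Q^2)=\sum g_j^2/y_j+\theta(\sum g_j)^2$. Therefore
\[
D(\Lambda)=\frac{1+\theta\sum y_j}{p(0)^2\Delta(\lambda)^2\prod y_j}.
\]
Using~\eqref{lR} and~\eqref{laplace}, and then integrating over $y_1+\dots+y_n=y$, we find for every $\beta\ge1$
\[
\int e^{-\tau(l_1+l_2)-\theta(l_1-l_2)^2}d\sigma_\lambda=\frac{C'\,\Gamma(k)^n}{\pi^{n/2}\Gamma(nk)}\int_0^\infty\frac{y^{nk-1}e^{-\tau^2y/4}}{(1+\theta y)^{k+1/2}}\,dy .
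\]
The right-hand side does not depend on $\lambda$, and it is analytic in $k>0$. The same transform of $J(l)\,dl$ is also analytic in $k>0$. The two agree for $k\ge1$: apply the case already proved with an everywhere positive $F$, and recall that $l$ has density $F$ there. So they agree for all $k\ge\frac12$, and the claim follows from uniqueness of Laplace transforms.

\smallskip
\emph{Part (a) for $\beta=1$.} In an eigenbasis of $H$ we can write $\Gamma=VV^T$. Here $V$ is a real $n\times2$ matrix, independent of $\lambda$, whose law is orthogonally invariant on both sides and whose squared singular values have density $F$. Since $J$ is the Jacobian of the singular value decomposition, $V$ has density proportional to $F(l)/J(l)$. In the notation of~\eqref{eigenbasis}, $Y(\lambda_j)=\lambda_jp'(\lambda_j)v_j^2$. Hence, up to a constant independent of $\lambda$, Lebesgue measure in $V$ maps to
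\[
\prod_j\frac{d^2Y(\lambda_j)}{|\lambda_jp'(\lambda_j)|\,|Y(\lambda_j)|}=\frac{d(\Re Y)\,d(\Im Y)}{|p(0)|\prod_j\sqrt{R(\lambda_j)}} .
\]
By (K1), the law of $(\lambda,R)$ is a constant multiple of~\eqref{lamR}. By part (b) the constant is $1$. \qed

\section{Laguerre $\beta$-ensembles}

For $m>n-1$ put $\alpha=k(m-n+1)-1$. The Laguerre weight is
\begin{equation}\label{lagw}
w(\lambda)=Z^{-1}\prod_{j=1}^n\lambda_j^{\alpha}e^{-\lambda_j/2},\qquad\lambda_1>0,
\end{equation}
where $Z$ is the normalizing constant. Theorem~\ref{main} applies to it with any $F$. For the following family of densities, the integral over $\lambda$ can be carried out.

\begin{theorem}\label{lag}
In Theorem~\ref{main}(a), let $w$ be~\eqref{lagw}, and let
\[
F(l)=J(l)\big((1+l_1^2)(1+l_2^2)\big)^{(\alpha-\beta)/2}f(\arctan l_1+\arctan l_2),
\]
where $f\ge0$ vanishes outside $(0,\pi/2)$ and is normalized so that $F$ is a probability density. Then the eigenvalues of $(I_n+i\Gamma)H$ are distributed on $\{z\in(\bbC_+)^n:\sum\Arg z_j<\pi/2\}$ according to
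\begin{equation}\label{lagdens}
\frac{2^{2-n}\pi^{n/2}C_{\beta,n}}{Z\,\Gamma(k)^n}\prod_{j=1}^n|z_j|^{\alpha-\beta}e^{-\Re z_j/2}\;f\Big(\sum_{j=1}^n\Arg z_j\Big)\,|\Delta(z)|^2\,\cI_{k+1}(z)\,d^2z_1\cdots d^2z_n .
\end{equation}
\end{theorem}

\begin{proof}
The location of $z$ follows from Lemma~\ref{config}(c). By that lemma and~\eqref{ldef},
\[
\frac{w(\lambda)}{(\lambda_1\cdots\lambda_n)^\beta}\,\frac{F(l)}{J(l)}=Z^{-1}\prod_j|z_j|^{\alpha-\beta}e^{-\Re z_j/2}f\Big(\sum\Arg z_j\Big),
\]
which does not depend on $\lambda$. Put $Q=2p-A$, so that $R=|E|^2-Q^2$, where $|E|^2=A^2+B^2$. Also $\Delta(\lambda)d\lambda_1\cdots d\lambda_{n-1}=d'p=2^{1-n}d'Q$.

Fix $z\in(\bbC_+)^n$ with $\sum\Arg z_j<\pi/2$. We claim that the only restriction on $p$ is the one imposed by the kernel. That is, if $p$ is real and monic, $p_{[n-1]}=A_{[n-1]}$, and $R\in\cK_{n-1}$, then $p$ has simple positive zeros and $(\lambda,z)\in\cX$.

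On $\bbR$ the argument of $E$ increases from $-n\pi$ to $0$, and at $x=0$ it is less than $-n\pi+\pi/2$. Thus $A$ has $n$ positive zeros, and $B$ has $n-1$ positive zeros, at which $A=\pm|E|$ with alternating signs. Since $|Q|<|E|$, the polynomial $p=(A+Q)/2$ has the sign of $A$ at these points. So $B\prec p$. The leading coefficient of $B$ is negative, whence $B(\lambda_j)/p'(\lambda_j)<0$. It remains to show that $\lambda_1>0$.

For $0<\tau\le1$ the polynomial $p_\tau=A+\tau(p-A)$ satisfies the same hypotheses, because
\[
R_\tau=(1-\tau)B^2+\tau R+\tau(1-\tau)(Q-A)^2\in\cK_{n-1}.
\]
Its zeros are positive for small $\tau$. As long as they are positive, we have a point of $\cX$, and~\eqref{ldef} gives $0<A(0)/p_\tau(0)=1-l_1l_2<1$. So $|p_\tau(0)|>|A(0)|>0$, and no zero can reach the origin. This proves the claim.

Now apply the second version of (K3) to $W=Q^2+R$ with $Q\in\cP_n$. The map from $(Q_{[n]},Q_{[n-1]})$ to $(W_{[2n]},W_{[2n-1]})$ is two to one, with Jacobian $4Q_{[n]}^2$. By homogeneity, for almost every monic $W$,
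\[
\int\rho_{k+1/2,n-1}(W-Q^2)\,d'Q=2\pi^{n/2}\Gamma(k+1)\rho_{k+1,n}(W),
\]
where $Q$ is monic with $2Q_{[n-1]}=W_{[2n-1]}$. Take $W=|E|^2$, whose zeros in $\bbC_+$ are the $z_j$, and use~\eqref{rhos}.
\end{proof}

\begin{remark}
In rank one~\cite[Thm 3.1]{AK}, the interaction is $|\Delta(z)|^2\prod_{j,\ell}|z_j-\bar z_\ell|^{k-1}$. In~\eqref{lagdens} the second factor is replaced by $\cI_{k+1}(z)$, whose integrand has the exponents $2-\beta$ and $k-1$. For $\beta=2$ it reduces to $\prod_j(\Im z_j/\pi)$.
\end{remark}

\section{Multiplicative perturbations of the classical ensembles}\label{classical}

\subsection{Invariant ensembles}

Let $\beta=1,2$ or $4$, and let $H$ be a real, complex or quaternionic Hermitian matrix with density proportional to $w(\lambda)$. This includes the Gaussian ensembles and the Wishart ensembles with $m\ge n$. Let $\Gamma\ge0$ be an independent matrix of rank two over the same field, whose nonzero eigenvalues have density $F$. We show that $(\lambda,z)$ has the law~\eqref{density}. By invariance we may take $\Gamma$ diagonal, which settles $\beta=1$.

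For $\beta=4$ we regard $H$ and $\Gamma$ as $2n\times2n$ complex matrices, with $i$ the scalar imaginary unit. This differs from the skew-Hermitian quaternionic perturbations of~\cite{AK}, which we do not consider. Define $p,q_1,q_2,r$ by Moore determinants. For real diagonal $L$, the determinant of the complex form of $L-H$ is the square of its Moore determinant, and the latter is affine in each entry of $L$. This polynomial identity extends to $L=x(I_n+i\Gamma)^{-1}$. So the characteristic polynomial of~\eqref{mult} is $E^2$, with $E$ as in~\eqref{charpoly}, and each $z_j$ is counted once.

It remains to check that $(p,q_1,q_2,r)$ has the law~\eqref{qlaw} for $\beta=2,4$. Diagonalize the lower right block, so that $H$ takes the form~\eqref{Hdef} with general entries $H_{12},u_j,v_j$. Up to a constant, Lebesgue measure becomes $\Delta(\mu)^\beta d\mu\,dh_1dh_2\,dH_{12}\prod du_j\,dv_j$. Put
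\[
a_j=|u_j|^2,\qquad G=r\Big(H_{12}+\sum_j\frac{\bar u_jv_j}{x-\mu_j}\Big).
\]
The Schur complement gives $q_1q_2-pr=|G|^2$, a sum of $\beta$ squares of elements of $\cP_{n-2}$. By~\eqref{vdm}, $dG=\Delta(\mu)^\beta\,dH_{12}\prod a_j^{k}dv_j$, while $du_j$ contributes $a_j^{k-1}da_j$. So the measure is proportional to $d\mu\,dh_1dh_2\prod(da_j/a_j)\,dG$, and (K1) gives~\eqref{Hlaw}.

\subsection{Singular Wishart and chiral ensembles}

Let $\beta=1,2,4$ and $H=X^*X$, where $X$ is an $m\times n$ Gaussian matrix with $3\le m<n$. The nonzero eigenvalues of~\eqref{mult} are those of $(I_m+i\Gamma')H'$, where $H'$ and $\Gamma'$ are the compressions to the range of $H$. In a uniformly random orthonormal basis of this range, $H'$ is an $m\times m$ Wishart matrix independent of $\Gamma'$. The nonzero eigenvalues of $\Gamma'$ are those of $\diag(l_1,l_2)W$, where $W>0$ is the $2\times2$ corner of a uniformly random projection of rank $m$. They have a density $F'$. So Theorem~\ref{main} applies with $m$ and $F'$ in place of $n$ and $F$.

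The reduction in~\cite[Sect.~4.4]{AK} does not use the rank of $\Gamma$. It shows that the nonzero eigenvalues of the perturbed chiral Gaussian ensembles are the two square roots of each nonzero eigenvalue of $(I_n+i\Gamma)X^*X$. Their law for rank two and $m,n\ge3$ is therefore determined by the above.

\section{Proof of Lemma~\ref{kernel}}\label{kernelproof}

We fix $N$ and drop it from the notation. For a real symmetric matrix $\Sigma$ of size $N+1$, let $\Pi(\Sigma)=\sum_{j,\ell=0}^N\Sigma_{j\ell}x^{j+\ell}$. We use the following facts from~\cite[Ch.~VII]{FaK}. The functions
\[
\frac{(\det\Sigma)^{s-(N+2)/2}}{\Gamma_{N+1}(s)},\qquad \Gamma_{N+1}(s)=\pi^{N(N+1)/4}\prod_{j=0}^N\Gamma(s-j/2),
\]
on the positive definite cone extend to an entire family of tempered distributions. These are supported in the closed cone, and their Laplace transform is $(\det M)^{-s}$.

On that cone $\|\Sigma\|\le C\|\Pi(\Sigma)\|$. So their images $\rho_s$ under $\Pi$ form an entire family of tempered distributions, supported in $\overline{\cK}_N$ and satisfying~\eqref{laplace}. For integer $2s\ge1$ they are the measures in (K1). The range $s>N/2$ is also immediate, see~\cite{ScS,KMS}, but we need all $s\ge1$.

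\subsection{Positivity}

For $s=1$, write $P_1+iP_2=g\prod(x-\eta_j)$ in (K1). Lebesgue measure becomes $\pi c^Ndc\,|\Delta(\eta)|^2\prod d^2\eta_j$ with $c=|g|^2$. On the other hand, $dR=2^Nc^{2N}|\Delta(\zeta_1,\bar\zeta_1,\dots)|\,dc\prod d^2\zeta_j$. This gives~\eqref{rho1}. Since $\rho_{s+1/2}=\rho_s*\rho_{1/2}$, it remains to show that $\rho_s$ is a nonnegative locally integrable function for $1<s<3/2$.

We invert the Fourier transform by a Gauss quadrature with real and complex nodes. (Integrals over both kinds of nodes also occur in the Selberg integral over local fields~\cite{FZ}.) Almost every real functional has a unique representation
\[
\Lambda(R)=\omega_0R_{[2N]}+\sum_{j=1}^N\omega_jR(\xi_j),
\]
where the $\xi_j$ are distinct, $\omega_0$ is real, and the set of pairs $(\xi_j,\omega_j)$ is invariant under conjugation. The Jacobian is the confluent Vandermonde determinant $|\Delta(\xi)|^4\prod_{j\ge1}|\omega_j|$. Here $d\xi\,d\omega$ means $d\xi_jd\omega_j$ for a real node and $4\,d^2\xi_jd^2\omega_j$ for a conjugate pair, and $\int d\xi$ includes the sum over the number of pairs. Moreover $D(\Lambda)=\Delta(\xi)^2\prod_{j\ge0}\omega_j$. The signature $\epsilon(\Lambda)$ of the Hankel matrix is $\sgn\omega_0$ plus the sum of $\sgn\omega_j$ over the real nodes.

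For $\Re s<0$, the Fourier transform $\langle\rho_s,e^{-i\Lambda(R)}\rangle$ is the continuous function $|D(\Lambda)|^{-s}e^{-i\pi s\epsilon(\Lambda)/2}$. Let $\varphi\in C_c^\infty(\{R_{[2N]}>0\})$, and put
\[
\psi_s=\frac{\varphi\,R_{[2N]}^{s-1}}{\Gamma(s)},\qquad\check\psi_s(\Lambda)=\int\psi_s(R)e^{i\Lambda(R)}dR .
\]
Fourier inversion, with the integral over $\omega_0$ done first, gives
\begin{equation}\label{fourier}
\langle\rho_s,\varphi\rangle=\frac1{(2\pi)^{2N}}\int d\xi\,|\Delta(\xi)|^{4-2s}\int d\omega\prod_{j=1}^N|\omega_j|^{1-s}\prod_{\xi_j\in\bbR}e^{-\frac{i\pi s}2\sgn\omega_j}\;\check\psi_s\Big(\sum_{j=1}^N\omega_j\delta_{\xi_j}\Big).
\end{equation}

To continue this in $s$, put $[\xi]=(1+|\xi|^2)^{1/2}$ and
\[
L_j(x)=\Big(\frac{1+\bar\xi_jx}{[\xi_j]}\Big)^{N+1}\prod_{\ell\ne j}\frac{x-\xi_\ell}{[\xi_\ell]},\qquad b_j=|L_j(\xi_j)| .
\]
These polynomials have degree at most $2N$ and uniformly bounded coefficients, and $\prod b_j=|\Delta(\xi)|^2\prod[\xi_j]^2$. Evaluating $\Lambda=\sum\omega_j\delta_{\xi_j}$ on $L_j$ gives $|\omega_j|b_j\le C\|\Lambda\|$. Since $\check\psi_s$ decays rapidly, for $\Re s<2$ the inner integral in~\eqref{fourier} is at most $C\prod b_j^{\Re s-2}$ in absolute value, locally uniformly in $s$. The powers of $|\Delta(\xi)|$ cancel, and we are left with $C\prod[\xi_j]^{2\Re s-4}$. This is integrable for $\Re s<3/2$. So~\eqref{fourier} holds in that half-plane.

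Now let $1<s<3/2$. In the sense of distributions,
\begin{align*}
\int_\bbR|\omega|^{1-s}e^{-\frac{i\pi s}2\sgn\omega}e^{i\omega y}d\omega&=2\Gamma(2-s)|y|^{s-2}\times\begin{cases}\cos\pi(s-1),&y>0,\\-1,&y<0,\end{cases}\\
\int_\bbC|\omega|^{2-2s}e^{2i\Re(\omega y)}d^2\omega&=\pi\frac{\Gamma(2-s)}{\Gamma(s-1)}|y|^{2s-4}.
\end{align*}
Parseval's identity in $\omega$ therefore gives
\begin{equation}\label{gas}
\langle\rho_s,\varphi\rangle=\int d\xi\,|\Delta(\xi)|^{4-2s}\int\psi_s(R)\,\chi(R,\xi)\prod_{j=1}^N|R(\xi_j)|^{s-2}dR,
\end{equation}
where $\chi$ is bounded, and $\chi>0$ when $R\in\cK_N$.

This integral converges absolutely. To see it, let $\Lambda_1,\dots,\Lambda_N$ be the real functionals given by $R(\xi_j)$ for the real nodes and by $\Re R(\xi_j)$, $\Im R(\xi_j)$ for the pairs. Then $\prod|R(\xi_j)|\ge\prod|\Lambda_j(R)|$. Taking real parts of suitable bounded multiples of the $L_j$, we get real polynomials $T_j$ with bounded coefficients, such that $\Lambda_j(T_j)=b_j$ and $\Lambda_\ell(T_j)=0$ for $\ell\ne j$. Average over the translations $R\mapsto R+\sum\tau_jT_j$, $\tau\in[0,1]^N$, and use $\int_0^1|y+\tau b|^{s-2}d\tau\le Cb^{s-2}$. This bounds the integral of $\prod|R(\xi_j)|^{s-2}$ over a fixed bounded set by $C\prod b_j^{s-2}$, which is the same bound as before.

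By~\eqref{gas} and Fubini's theorem, $\rho_s$ is a locally integrable function on $\{R_{[2N]}>0\}$, and it is nonnegative on $\cK_N$. It vanishes off $\overline\cK_N$. The group $SL_2(\bbR)$ acts on $\cP_N$ and $\cP_{2N}$ with determinant one, so it preserves $D$ and $\rho_s$. Every nonzero element of $\overline\cK_N$ can be moved into $\{R_{[2N]}>0\}$. Hence $\rho_s$ is a nonnegative locally integrable function away from the origin. It is homogeneous of degree $s(N+1)-\dim\cP_{2N}>-\dim\cP_{2N}$. So this function is integrable at the origin, and $\rho_s$ has no component supported there.

\subsection{The contour integral}

By homogeneity, it suffices to prove~\eqref{rhos} for $c=1$. Write $\zeta_j=x_j+iy_j$, and let $\Omega$ be the connected open set $\{x_1<\dots<x_N,\ y_j>0\}$. The substitution $\xi_j=x_j+iy_j\tau_j$ shows that $\cI_s$ is real analytic on $\Omega$ and holomorphic in $\Re s>1$.

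\smallskip
\emph{Step 1: for large real $s$, $\rho_s$ is real analytic on $\Omega$.} Up to a constant, $\Gamma_{N+1}(s)\rho_s(R)$ is the integral of $(\det\Sigma)^{s-(N+2)/2}$ over the compact fibre $\{\Sigma\ge0:\Pi(\Sigma)=R\}$. Let $R$ have simple zeros. A point of the fibre gives a representation $R=\sum P_j^2$ with linearly independent $P_j$. These have no common zero, so their span contains two coprime polynomials, one of them of degree $N$. Hence the linear map $M\mapsto\Pi(M\Sigma+\Sigma M^T)$ is onto $\cP_{2N}$.

Let $M(\Sigma,T)$ be the preimage of $T$ of least norm. It is analytic in $\Sigma$ near the fibre and linear in $T$. For small $T$, the time one flow of $\dot\Sigma=M\Sigma+\Sigma M^T$ has the form $\Sigma\mapsto g\Sigma g^T$, with $g$ close to the identity and analytic in $(\Sigma,T)$. It maps the fibre over $R$ onto the fibre over $R+T$. Changing variables by this flow shows that $\rho_s(R+T)$ is analytic in $T$.

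\smallskip
\emph{Step 2: large integer $s$.} Let $d=2s$. In (K1), integrate out the vector of leading coefficients after rotating it to the first axis. This gives
\[
\rho_s(R)=\frac{\pi^{-sN}}{\Gamma(s)}\int_{\mathcal Z}\frac{dP_1\cdots dP_d}{dR},
\]
the integral of the Leray form over the compact manifold $\mathcal Z$ where $P_1$ is monic of degree $N$, $P_2,\dots,P_d\in\cP_{N-1}$, and $\sum P_j^2=R$.

We use separated variables of the kind familiar from integrable systems~\cite{Skl}. Let $\xi_j$ be the zeros of $P_1+iP_2$, and let $Y_j=(P_3,\dots,P_d)(\xi_j)\in\bbC^{d-2}$. Where the $\xi_j$ are distinct, these are coordinates on the complexification of $\mathcal Z$, subject to $Y_j\cdot Y_j=R(\xi_j)$. Apply the holomorphic version of~\eqref{vdm} with $g=P_1+iP_2$. It shows that the Leray form is a unimodular constant times
\begin{equation}\label{leray}
2^{-N}\Delta(\xi)^{4-d}\bigwedge_{j=1}^N\frac{d\xi_j\,dY_j}{d(Y_j\cdot Y_j-R(\xi_j))}.
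\end{equation}

Replace $y_j$ by $\varepsilon y_j$, and let $e=\prod(x-x_j)$. On $\mathcal Z$ all the values $P_\ell(x_j)$ are $O(\varepsilon)$. Together with $\sum P_\ell^2=R=e^2+O(\varepsilon^2)$, this gives $P_1=e+\varepsilon^2Q_1$ and $P_\ell=\varepsilon Q_\ell$ for $\ell\ge2$, with bounded $Q_\ell\in\cP_{N-1}$. The equation of $\mathcal Z$ becomes
\[
2eQ_1+\varepsilon^2Q_1^2+\sum_{\ell\ge2}Q_\ell^2=\frac{R-e^2}{\varepsilon^2}.
\]
At $\varepsilon=0$ this equation is regular. It determines $Q_1$ and cuts out the product of the spheres $\sum_{\ell\ge2}Q_\ell(x_j)^2=y_j^2e'(x_j)^2$. So for small $\varepsilon$, $\mathcal Z$ is a small smooth deformation of this product.

Put $\xi_j=x_j+i\varepsilon u_j$ and $Y_j=\varepsilon g_j(\xi_j)V_j$, where $g_j^2=R/((x-x_j)^2+\varepsilon^2y_j^2)$ and $g_j(x_j)\to e'(x_j)$. The constraints become $u_j^2+V_j\cdot V_j=y_j^2$, which does not depend on $\varepsilon$. As $\varepsilon\to0$, $\mathcal Z$ converges smoothly to the set of real points of this product of quadrics. For small $\varepsilon$ the form~\eqref{leray} is holomorphic in a fixed neighbourhood of that set, and it has top degree, so it is closed. By Stokes' theorem we may integrate it over the real points instead.

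On that cycle $\xi_j$ runs over $[\bar\zeta_j,\zeta_j]$, and the integral over $Y_j$ equals $\pi^{s-1}R(\xi_j)^{s-2}/\Gamma(s-1)$. This proves~\eqref{rhos} up to a unimodular constant. The constant is $1$, because both sides are positive for small $\varepsilon$. By Step 1 the identity extends from small $\varepsilon$ to all $\varepsilon>0$, and so to all of $\Omega$.

\smallskip
\emph{Step 3: all $s>1$.} Consider the nonempty open subset of $\Omega$ where the $y_j$ are so small that the argument of $\Delta(\xi)^{-2}\prod R(\xi_j)$, with the branches of~\eqref{Idef}, stays in $(-1,1)$. Multiply the difference of the two sides of~\eqref{rhos} by $\Gamma_{N+1}(s)$. The result is holomorphic in a right half-plane and vanishes at large integers. It is $O(e^{C\Re s+2|\Im s|})$, by the fibre integral of Step 1 and because $\Gamma_{N+1}(s)/(\Gamma(s)\Gamma(s-1)^N)$ is polynomially bounded. By Carlson's theorem it vanishes identically.

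By Step 1 again,~\eqref{rhos} holds on all of $\Omega$ for large real $s$. As distributions in $(c,\zeta)\in(0,\infty)\times\Omega$, both sides are holomorphic in $\Re s>1$. Hence they agree for every $s>1$. \qed

\end{document}
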